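\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PL}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{int}}

\title{Computing Flow in Planar Fracture Networks\\ without Resolving the Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planar network of $m$ fractures can have of the order of $m^2$ intersections, and a mixed-dimensional discretization has unknowns at all of them. We show that the flow can be computed faster than the intersections can be listed. We consider straight conductive fractures with continuous pressure in a homogeneous, periodic, two-dimensional rock. The geometry and the permeabilities are arbitrary subject to being given by $L$-bit numbers. For every $\eta>0$, a randomized algorithm computes the effective permeability and the pressure field, with relative error $\eps$ in energy, in $m^{4/3+\eta}(L/\eps)^{C(\eta)}$ expected arithmetic operations. Fractures may end in wells with prescribed pressure. For a bounded number of fracture directions the exponent drops to $1+\eta$. The same bounds hold for the flux through networks of barriers. In the problem with wells, an exponent below $4/3$ would improve on the conjectured optimal exponent for Hopcroft's point--line incidence problem. The analysis rests on a comparison principle: the energy of the flow is monotone in a convex potential of the network.
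\end{abstract}

\section{Introduction}

Geological models of fractured rock contain many fractures, with lengths and permeabilities spread over orders of magnitude. Mixed-dimensional models \cite{AJRS,BNY} avoid meshing the apertures by treating fractures and their intersections as subdomains of lower dimension. The cost of a simulation is then governed by the complexity of the network.

Considerable work has gone into solvers for these models. Budi\v{s}a and Hu \cite{BH} derived block preconditioners from a weighted stability estimate, and named networks with a large number of fractures as the intended application. Multigrid, auxiliary space and factorization methods are developed in \cite{AGPR,BBH,HKN}. All of them act on a mesh that conforms to the network. However, $m$ segments can cut the plane into $\Theta(m^2)$ blocks, and then even a perfect preconditioner leaves a quadratic cost. Unfitted schemes \cite{BHL,Xu} and graph reductions \cite{SNH} use fewer unknowns, but we know of no error bound that gives them a subquadratic cost for arbitrary geometry and contrast. Nearly linear Laplacian solvers \cite{KMP} do not remove the difficulty, because the graph itself is too large to write down.

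In this paper, we show that the intersections need not be resolved. We work in two dimensions, with periodic boundary conditions, a homogeneous rock, and straight conductive fractures across which the pressure is continuous. Each fracture has its own permeability, and the data have $L$ bits. No assumption is made on angles, spacing or density. In $m^{4/3+\eta}(L/\eps)^{C(\eta)}$ expected operations we construct a two-point scheme on a triangulation that does not follow the fractures. Its response to any mean pressure gradient and any well pressures at the fracture tips has the correct energy up to a factor $1-\eps$, and its solution yields a pressure field with relative error $\eps$ in energy (Theorem~\ref{thm:main}). To our knowledge this is the first subquadratic bound for the problem. The exponent $4/3$ is also that of the best known algorithms for merely finding the connected components of $m$ segments \cite{CZ}. With wells, it cannot be lowered unless the exponent of Hopcroft's problem can (Proposition~\ref{prop:hard}).

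The method uses the fact that, away from the tips, a network of straight fractures is locally the set of creases of a convex function. This correspondence goes back to Maxwell \cite{Max}. Desbrun, Donaldson and Owhadi \cite{DDO} used it to interpret homogenization as interpolation of a convex potential, with an error constant that depends on the coefficient. It is also the basis of the convergence theory for Tutte embeddings in \cite{BCLR}. We show that a \emph{relative} approximation of the potential gives the same relative approximation of the energy, with no constant at all (Theorem~\ref{thm:comp}). The proof combines a piecewise linear form of the very weak Hessian identity \cite{Iw} with the classical observation that planar harmonic functions are saddle-shaped. The monotonicity involved is a relative of Rippa's theorem on Delaunay triangulations \cite{Ri,Gl}. The flow problem thereby becomes one of approximating sums of convex polyhedral functions. We solve it with partition trees \cite{Ma}, random sampling \cite{CS}, and estimation of sums by exponential thresholds \cite{Co}.

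The paper is organized as follows. Section~\ref{sec:prelim} introduces the model and states the main theorem. Section~\ref{sec:pot} proves the comparison principle, and Section~\ref{sec:alg} constructs and analyzes the solver. Section~\ref{sec:ex} treats three classes of examples, including the lower bound, and Section~\ref{sec:concl} gives concluding remarks.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega=(0,1)^2$, repeated periodically. The fractures $F_1,\dots,F_m\subset\overline\Omega$ are closed segments of positive length, which may cross, touch or overlap. Their endpoints are called \emph{tips}, and $\X$ is the set of tips modulo $\Z^2$. The rock has scalar permeability $K$. The fracture $F_i$ has transmissivity $k_i$, the product of its aperture and its tangential permeability. We assume, for an integer $L\ge 2+\log_2m$, that
\begin{itemize}
\item[(A1)] the tips lie in $2^{-L}\Z^2$;
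\item[(A2)] $K$ and the conductances $c_i=k_i/|F_i|$ are integers in $[1,2^L]$.
\end{itemize}

The flux is $-K\nabla p$ in the rock and $-k_i\partial_\tau p$ along $F_i$, where $\tau$ is the unit tangent. The pressure $p$ is continuous across the fractures, and mass is conserved in the rock, along the fractures and at their intersections. This is the two-dimensional model of \cite{BNY,BH} without distributed sources, with a single rock permeability, and with the normal resistance $\gamma K_{\bm\nu}^{-1}$ set to zero; see also \cite{AJRS}.

\begin{remark}
Assumption (A2) only fixes a format. Arbitrary positive coefficients can be scaled and rounded to integers, changing each by a factor $1\pm\eps$. Then $L$ grows by the logarithm of $1/\eps$ and of the largest ratio between them.
\end{remark}

\subsection{Variational formulation}

The energy of a pressure field is
\[
E(v)=K\int_\Omega|\nabla v|^2+\sum_{i=1}^m k_i\int_{F_i}(\partial_\tau v)^2 .
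\]
Let $\PL$ be the space of continuous piecewise linear functions $v=\xi\cdot x+v_\#$ on $\R^2$, with $\xi\in\R^2$ and $v_\#$ periodic. Let $V$ be its completion in the norm $(E(v)+\|v\|_{L^2(\Omega)}^2)^{1/2}$. Values at the tips are continuous functionals on $V$.

The data are a mean gradient $\xi$, a nonempty set of wells $W\subset\X$, and $g\in\R^W$. A function $v\in V$ is \emph{admissible} if it has mean gradient $\xi$ and $v_\#=g$ on $W$. The pressure $p$ is the admissible function of least energy, and we put $Q(\xi,g)=E(p)$. If $W$ is a single tip, it only fixes the additive constant, and $Q=\xi\cdot K_{\rm eff}\,\xi$ defines the effective permeability. In general the quadratic form $Q$ also contains the well rates. For every admissible $v$,
\begin{equation}\label{eq:pyth}
E(v-p)=E(v)-Q(\xi,g).
\end{equation}

\subsection{Discretization}

A \emph{two-point scheme} consists of a periodic triangulation $\Th$, with the tips among its vertices, and transmissibilities $t_e\ge0$ on its edges. On the functions of $\PL$ that are linear on the triangles of $\Th$, it defines the form
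\begin{equation}\label{eq:tp}
\sum_{e=[y,y']}t_e\,\big(v(y)-v(y')\big)^2 ,
\end{equation}
where the sum is over one period. Let $Q_h(\xi,g)$ be the minimum of \eqref{eq:tp} over the admissible such functions.

We count arithmetic operations and comparisons on real numbers, and allow square roots, logarithms and uniform random samples. Randomness affects the running time, but not the correctness of the output.

\begin{theorem}\label{thm:main}
For every $\eta>0$ there are a constant $C(\eta)$ and a randomized algorithm with the following properties. Let a network satisfy (A1) and (A2), let $0<\eps\le1/2$, and put
\[
\mathcal N=m^{4/3+\eta}\,(L/\eps)^{C(\eta)} .
\]
\begin{itemize}
\item[(i)] In at most $\mathcal N$ expected operations, the algorithm computes a two-point scheme with at most $\mathcal N$ vertices such that
\[
(1-\eps)\,Q(\xi,g)\le Q_h(\xi,g)\le Q(\xi,g)\qquad\text{for all }W,\ \xi,\ g .
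\]
\item[(ii)] Given $W,\xi,g$, in at most $\mathcal N$ further expected operations it computes $Q(\xi,g)$ up to a factor $1\pm\eps$, and an admissible $\tilde p$ with $E(\tilde p-p)\le\eps E(p)$. The function $\tilde p$ is piecewise linear on $\Th$, apart from an explicit cut-off in small discs around the tips.
\item[(iii)] If the fractures have at most $\sigma$ distinct directions, then (i) and (ii) hold with $\mathcal N=\sigma^2m^{1+\eta}(L/\eps)^{C(\eta)}$.
\end{itemize}
\end{theorem}

\section{Convex potentials}\label{sec:pot}

In this section, we develop the tool for comparing two networks. A \emph{pipe network} is a finite family of segments $e$, repeated periodically, with weights $k_e>0$. We identify it with the form $N(v)=\sum_ek_e\int_e(\partial_\tau v)^2$ on $\PL$. If the pipes are edges of a triangulation, $N$ restricts to \eqref{eq:tp} with $t_e=k_e/|e|$.

\subsection{Saddle functions}

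Let $J$ be the rotation by $\pi/2$ and $e_\theta=(\cos\theta,\sin\theta)$. For $v\in\PL$ and $y\in\R^2$, let $h(\theta)$ be the one-sided derivative of $v$ at $y$ in the direction $e_\theta$, and put
\[
\kappa_y(v)=\int_0^{2\pi}\big(h'(\theta)^2-h(\theta)^2\big)\,d\theta .
\]
Adding a linear function to $v$ adds a solution of $h''=-h$ to $h$, so it does not change $\kappa_y$. Also, $\kappa_y=0$ except at the vertices of $v$. We call $v$ a \emph{saddle function} if $\kappa_y(v)\ge0$ at every point $y$ that is not a tip.

Let $\delta$ be continuous, periodic, and $C^{1,1}$ on each triangle of a periodic triangulation. Refine the triangulation so that $v$ is linear on each triangle $T$, and define
\[
H_\delta(v)=\sum_T\int_T (J\nabla v)\cdot D^2\delta\,(J\nabla v)+\sum_e\int_e[\partial_n\delta]\,(\partial_\tau v)^2 .
\]
Here the sums run over one period, and the jump $[\partial_n\delta]$ is positive at a convex crease. The form $H_\delta$ is linear in $\delta$ and does not depend on the refinement.

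\begin{lemma}\label{lem:id}
For all $v\in\PL$ we have $H_\delta(v)=\sum_y\delta(y)\,\kappa_y(v)$. In particular, if $\delta\ge0$ vanishes at the tips, then $H_\delta(v)\ge0$ for every saddle function $v$.
\end{lemma}

\begin{proof}
Let $n$ be the outer normal of $T$ and $\tau=Jn$, and denote derivatives by subscripts. Since $\nabla v$ is constant on $T$, the integral over $T$ equals
\[
\int_{\partial T}(J\nabla v\cdot n)(J\nabla v\cdot\nabla\delta)=\int_{\partial T}\big(v_\tau^2\,\delta_n-v_\tau v_n\,\delta_\tau\big).
\]
Summed over $T$, the first terms cancel the edge integrals in $H_\delta$. The second terms integrate to values of $\delta$ at the vertices. An edge that leaves $y$ in the direction $e_\theta$ contributes, from its two triangles,
\[
-\delta(y)\,h(\theta)\,\big(h'(\theta+)-h'(\theta-)\big).
\]
Between consecutive edges $h''=-h$. Integration by parts therefore shows that the contributions at $y$ add up to $\delta(y)\kappa_y(v)$.
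\end{proof}

\begin{lemma}\label{lem:sign}
Let $v$ be linear on segments $[y,y_j]$. Suppose that there are $t_j\ge0$, not all zero, with
\begin{equation}\label{eq:bal}
\sum_jt_j\,(y_j-y)=0,\qquad \sum_jt_j\,\big(v(y_j)-v(y)\big)=0 .
\end{equation}
Then $\kappa_y(v)\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:bal}, the origin lies in the convex hull of the curve $\theta\mapsto(e_\theta,h(\theta))$ in $\R^3$. A point in the convex hull of a connected subset of $\R^3$ is a convex combination of at most three of its points (the Fenchel--Bunt theorem \cite{Eg}). We obtain two or three distinct directions with a positive linear relation that the values of $h$ also satisfy. They cut the circle into arcs of length at most $\pi$. The relation is the only one among these directions, up to scaling, so some linear function agrees with $h$ on them. After subtracting it, $h$ vanishes at the ends of each arc. Wirtinger's inequality gives $\int h'^2\ge\int h^2$ on each arc.
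\end{proof}

Call a quadratic form $G$ on $\PL$ \emph{balanced} if its bilinear form satisfies $G(\ell,w)=0$ whenever $\ell$ is linear and $w$ is periodic and vanishes at the tips. The energy $E$ is balanced, because the rock is homogeneous and each fracture is straight with constant $k_i$. By Lemma~\ref{lem:id}, adding a linear function to $v$ does not change $H_\delta(v)$, so every $H_\delta$ is balanced.

\begin{lemma}\label{lem:disc}
Let a balanced form restrict to a two-point scheme on some triangulation, and let $v$ be an admissible minimizer of the scheme. Then $\kappa_y(v)\ge0$ at every vertex $y\notin\X$ that has an edge with $t_e>0$.
\end{lemma}

\begin{proof}
Test with the periodic hat function of $y$. Balance gives the first equation in \eqref{eq:bal}, and minimality gives the second.
\end{proof}

\subsection{Comparison principle}

Let $D\subset\overline\Omega$ be a convex polygon. A \emph{potential} on $D$ is a maximum $\varphi$ of finitely many affine functions. It divides $D$ into convex \emph{cells}, on each of which it equals one affine \emph{piece}. We write $|\varphi|$ for the number of cells. A cell with an edge on $\partial D$ is a \emph{boundary cell}, and its piece is a \emph{boundary piece}. The edges of $\varphi$ that meet $\inn D$, weighted by the jump of the normal derivative, form a pipe network $N_\varphi$. Clearly $N_{\varphi_1+\varphi_2}=N_{\varphi_1}+N_{\varphi_2}$.

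For pipe networks $N$ and $N'$, we say that $N'$ is an \emph{$\alpha$-reduction} of $N$ if $N-N'=H_\delta$ for some $\delta$, and
\[
\alpha N(v)\le N'(v)\le N(v)\qquad\text{for every saddle function }v .
\]
Sums of $\alpha$-reductions are $\alpha$-reductions, and the factors multiply under composition.

\begin{theorem}\label{thm:comp}
Let $\check\varphi\le\varphi$ be potentials on $D$ that agree on the boundary cells of $\varphi$ and at all tips in $D$. Let $0<\eps<1$, and let the potential $\psi$ satisfy
\begin{equation}\label{eq:sand}
0\le\varphi-\psi\le\eps\,(\varphi-\check\varphi)\quad\text{on }D .
\end{equation}
Then $N_\psi$ is a $(1-\eps)$-reduction of $N_\varphi$.
\end{theorem}

\begin{proof}
Extend $\delta=\varphi-\psi$ and $\check\delta=\varphi-\check\varphi$ by zero to $\overline\Omega$, and then periodically. Both vanish at the tips and on the boundary cells of $\varphi$, so neither has a crease along $\partial D$. Hence $H_\delta=N_\varphi-N_\psi$ and $H_{\check\delta}=N_\varphi-N_{\check\varphi}$. Apply Lemma~\ref{lem:id} to $\delta$ and to $\eps\check\delta-\delta$. For a saddle function $v$ this gives
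\[
0\le N_\varphi(v)-N_\psi(v)\le\eps\big(N_\varphi(v)-N_{\check\varphi}(v)\big)\le\eps N_\varphi(v).\qedhere
\]
\end{proof}

\begin{remark}
The two networks are not spectrally equivalent, since their pipes lie in different places. They are equivalent only on the cone of saddle functions. This suffices, because by Lemma~\ref{lem:disc} the cone contains the solutions of both. The coarse potential $\check\varphi$ takes the place of a regularity estimate.
\end{remark}

\section{A fast solver for the mixed-dimensional model}\label{sec:alg}

In this section, we first replace the rock by pipes. We then reduce the resulting network, in which pipes cross, to a small one in which they do not. We may assume that $\eps\le1/4$ is a power of two, and we put $b=L+1/\eps$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

\subsection{Replacing the rock}

Let $\rho(x)$ be the distance from $x$ to the tips, and put
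\[
\rho_0=2^{-2L-2},\qquad\rho_1=2^{-1/\eps}\rho_0,\qquad\rho_2=\eps\rho_1 .
\]
For every tip $a$ and every power of two $s\in[\rho_2,1]$, take the points of $\eps s\Z^2$ within distance $3s$ of $a$. Together with the tips they form a periodic set $S$ with $O(mb^3)$ points per period. It satisfies $\dist(x,S)\le\eps\rho(x)$ whenever $\rho(x)\ge\rho_2$. Define
\[
\delta_S=\tfrac K2\dist(\cdot,S)^2,\qquad
\psi_0(x)=\tfrac K2|x|^2-\delta_S(x)=K\max_{y\in S}\big(y\cdot x-\tfrac12|y|^2\big),\qquad
N_0=E-H_{\delta_S}.
\]
In each Voronoi cell of $S$ we have $D^2\delta_S=KI$. Thus $N_0$ is a balanced pipe network, consisting of the fractures and the edges of $\psi_0$.

For $v\in\PL$, define $\Pi v$ by replacing $v$, in the disc of radius $\rho_0$ around each tip $a$, with
\[
v(a)+\zeta(|x-a|)\,\big(v-v(a)\big),\qquad\zeta(s)=\eps\max\{0,\log_2(s/\rho_1)\}.
\]
Note that $\zeta(\rho_0)=1$. The function $\Pi v$ is Lipschitz and piecewise smooth, so nodal interpolation shows that it belongs to $V$. The map $\Pi$ is linear and preserves admissibility.

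\begin{lemma}\label{lem:rock}
Every $v\in\PL$ satisfies $E(\Pi v)\le CE(v)$. Every saddle function $v$ satisfies
\[
N_0(v)\le E(v)\qquad\text{and}\qquad E(\Pi v)\le(1+C\eps)\,N_0(v).
\]
\end{lemma}

\begin{proof}
Let $v$ be a saddle function. The inequality $N_0(v)\le E(v)$ follows from Lemma~\ref{lem:id}. Let $E^\circ$ be the energy $E$ with the rock integral restricted to $\{\rho\ge\rho_1\}$. Put
\[
\chi(s)=\tfrac12s^2-\tfrac12(1-\eps)(s-\rho_2)_+^2,\qquad\bar\delta=K\chi(\rho).
\]
Since $\chi(s)=s^2/2$ for $s\le\rho_2$ and $\chi(s)\ge\eps s^2/2$ for all $s$, we have $\delta_S\le\bar\delta$. Both $\chi''(s)$ and $\chi'(s)/s$ are at most $1$, and they are at most $2\eps$ for $s\ge\rho_1$. As $\chi$ is increasing, the creases of $\bar\delta$ along the Voronoi edges of the tips are concave. By Lemma~\ref{lem:id},
\[
H_{\delta_S}(v)\le H_{\bar\delta}(v)\le K\int_{\rho<\rho_1}|\nabla v|^2+2\eps K\int_{\rho\ge\rho_1}|\nabla v|^2 .
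\]
Therefore $N_0(v)\ge(1-2\eps)E^\circ(v)$.

It remains to show that $E(\Pi v)\le(1+C\eps)E^\circ(v)$ for every $v\in\PL$. By (A1), the discs of radius $\rho_0$ around the tips are disjoint. Inside the disc around $a$, the fractures consist of radii, and there is at least one. Let $(s,\theta)$ be polar coordinates at $a$, and put
\[
I_a=K\int_{\rho_1<s<\rho_0}\frac{|v-v(a)|^2}{s^2}+\sum_ik_i\int_{F_i\cap\{s<\rho_0\}}\frac{|v-v(a)|^2}{s^2}.
\]
By Hardy's inequality, the sum is at most four times the fracture energy in the disc. Let $f(s)=v-v(a)$ along one radius, belonging to $F_i$. On the circle of radius $s$,
\[
|v-v(a)|^2\le2f(s)^2+4\pi\int_0^{2\pi}|\partial_\theta v|^2\,d\theta .
\]
So the first term of $I_a$ is at most
\[
4\pi K\int_0^{\rho_0}\frac{f(s)^2}{s}\,ds+8\pi^2K\int_{\rho_1<s<\rho_0}|\nabla v|^2 .
\]
We have $K\rho_0\le2^{-L}\le k_i$, so Hardy's inequality also controls the integral of $f^2$. Hence $\sum_aI_a\le CE^\circ(v)$. Finally, $0\le\zeta\le1$ and $|\zeta'|\le2\eps/s$, so
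\[
E(\Pi v)^{1/2}\le E^\circ(v)^{1/2}+2\eps\Big(\sum_aI_a\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Merging potentials}

If $F_i=[a_i,a_i']$, let $\ell_i(x)=\pm c_i\det(a_i'-a_i,x-a_i)$, with the sign chosen below. Then $|\nabla\ell_i|=k_i$. We call $F_i$ a \emph{chord} of $D$ if it meets $\inn D$ and has no endpoint there. In that case its energy in $\inn D$ is $N_\varphi$ with $\varphi=(\ell_i)_+$.

Call an affine function \emph{short} if it is a sum of distinct $\ell_i$ and at most one piece of $\psi_0|_{\overline\Omega}$. Its coefficients are integer multiples of $2^{-Cb}$, of modulus at most $2^{Cb}$. All our potentials have short pieces. Hence they have at most $2^{O(b)}$ cells, and logarithmic factors are absorbed in powers of $b$. From now on $D$ is a trapezoid, possibly a triangle, whose sides lie on lines with $O(b)$-bit rational coefficients.

We use the following standard procedures, each with polylogarithmic cost per input item, output item or query: convex hulls and intersections of half-spaces in $\R^3$, planar overlay, triangulation and point location \cite{dB}, and intersection of a line with a preprocessed convex polyhedron \cite{DK}.

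A sum of two potentials can have as many cells as the product of their sizes. The next lemma shows that, up to a reduction, the sizes only add.

\begin{lemma}\label{lem:merge}
Let $\varphi=\varphi_1+\dots+\varphi_q$, where $q\le2^{O(b)}$ and the $\varphi_j$ are potentials on $D$ with $R$ cells and $B$ boundary cells in total. Assume that every sum of one piece from each $\varphi_j$ is short. Let $P\subset D$ be a set of tips such that each tip in $D$ lies in $P$ or in a boundary cell of $\varphi$. Put
\[
M=b^{O(1)}\big(R+q(B+|P|)\big).
\]
In $qM$ expected operations one can compute a potential $\psi\le\varphi$ with $|\psi|\le M$ such that $N_\psi$ is a $(1-\eps)$-reduction of $N_\varphi$. Each piece of $\psi$ is a sum of one piece from each $\varphi_j$. Moreover, $\psi$ and $\varphi$ have the same boundary pieces and the same values at the tips in $D$.
\end{lemma}

\begin{proof}
A \emph{tangent} at $x$ is a sum $\sum_jT_j$, where $T_j$ is a piece of $\varphi_j$ with $T_j(x)=\varphi_j(x)$. It lies below $\varphi$ and is found by $q$ point locations. Let $\theta=\eps/C_1$ and $z_0=2^{-C_2b}$, with large constants $C_1,C_2$ fixed below.

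\emph{Step 1: the coarse potential.} The $\varphi_j$ cut each side of $D$ into at most $B$ intervals, so $\varphi$ has at most $4B$ boundary pieces. Let $\check\varphi$ be the maximum of these pieces and of one tangent at each point of $P$. It satisfies the hypothesis of Theorem~\ref{thm:comp}. Divide its cells into $O(B+|P|)$ triangles. Fix one of them, $\Delta$, on which $\check\varphi=\sum_jT_j$. Put $f_j=\varphi_j-T_j\ge0$ and $f=\sum_jf_j$, so that $f=\varphi-\check\varphi$ on $\Delta$.

\emph{Step 2: simplifying each summand.} Many edges of $f_j$ may pass through $\Delta$, and we cannot afford to list them. Consider the levels $\lambda_l=(1+\theta)^l\,\theta z_0/q$, $l\ge0$, up to an a priori bound $2^{O(b)}$ for $f$. There are $O(b/\theta)$ of them. For each $j$, mark
\begin{itemize}
\item the corners of $\Delta$;
\item on each side of $\Delta$, the endpoints of the intervals $\{f_j\le\lambda_l\}$;
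\item the vertices of $\varphi_j$ in $\inn\Delta$.
\end{itemize}
Let $\tilde f_j$ be the lower convex hull of the graph of $f_j$ over its marks. Then
\begin{equation}\label{eq:simp}
f_j\le\tilde f_j\le(1+\theta)f_j+\lambda_0\quad\text{on }\Delta .
\end{equation}
The left inequality holds by convexity. Between consecutive marks on a side, $f_j$ stays below $\lambda_0$ or between two consecutive levels, so the right inequality holds on $\partial\Delta$. It also holds at the interior marks. Hence it holds at all vertices of every cell of $f_j$ in $\Delta$. On such a cell the right side is affine and $\tilde f_j$ is convex, which proves \eqref{eq:simp}.

Put $\tilde f=\sum_j\tilde f_j$, so that $f\le\tilde f\le(1+\theta)f+\theta z_0$. Let $R_\Delta$ be the total number of marks in $\Delta$. The triangles have disjoint interiors, so
\begin{equation}\label{eq:marks}
\sum_\Delta R_\Delta=O\big(R+q(B+|P|)\,b/\theta\big).
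\end{equation}

\emph{Step 3: sampling the sum.} Let $z$ range over the $O(b)$ values $z_0,2z_0,4z_0,\dots$, up to the first one that exceeds the bound for $f$. With independent standard exponential variables $U_1,\dots,U_q$, form the convex polygon
\[
Z=\{x\in\Delta:\ \tilde f_j(x)\le zU_j\text{ for all }j\}.
\]
It has $O(R_\Delta)$ sides, and $\Pr(x\in Z)=\exp(-\tilde f(x)/z)$. Draw $n$ independent copies of $Z$, and let $\nu(x)$ be the fraction of them that contain $x$. Any two of their boundaries meet in $O(R_\Delta)$ points or segments. So their overlay has $O(n^2R_\Delta)$ vertices, edges and faces, and there are at most that many membership patterns of points $x$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} bounds the probability of a uniform deviation above $\theta$ by $8e^{-n\theta^2/32}$ times the maximal number of patterns. Thus, for $n=O(b/\theta^2)$, with probability at least $1/2$,
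\begin{equation}\label{eq:vc}
\big|\nu(x)-\exp(-\tilde f(x)/z)\big|\le\theta\qquad\text{for all }\Delta,\ z\text{ and }x\in\Delta .
\end{equation}

Triangulate each overlay, and take a tangent of $\varphi$ at the centroid of each small triangle. Let $\psi$ be the maximum on $D$ of $\check\varphi$ and all these tangents. By \eqref{eq:marks}, $|\psi|\le M$, and the work is at most $qM$. Since $\check\varphi\le\psi\le\varphi$, the assertions on boundary pieces and tips hold.

\emph{Step 4: the error.} Assume \eqref{eq:vc}. Let $x\in\Delta$ lie on no edge of the small triangles. Let $z$ be the least of the values above with $z\ge f(x)$, and let $\Delta'$ be the small triangle for this $z$ that contains $x$. Then $z\le\max\{2f(x),z_0\}$ and $\tilde f(x)\le2z$. The function $\nu$ is constant on $\inn\Delta'$. By \eqref{eq:vc}, $\exp(-\tilde f/z)$ varies there by at most $2\theta$ from its value at $x$, which is at least $e^{-2}$. For large $C_1$, this and \eqref{eq:simp} give
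\[
|f(y)-f(x)|\le C\theta z\qquad\text{for all }y\in\inn\Delta',
\]
with $C$ independent of $C_1$.

Let $c$ be the centroid of $\Delta'$ and $T$ the chosen tangent at $c$. The point $y=c-(x-c)/2$ lies in $\inn\Delta'$, and $x=3c-2y$. The function $A=T-\check\varphi$ is affine on $\Delta$, with $A\le f$ and $A(c)=f(c)$. Hence
\[
A(x)=3A(c)-2A(y)\ge3f(c)-2f(y)\ge f(x)-5C\theta z .
\]
Taking $C_1\ge10C$ and using continuity, we obtain $\varphi-\psi\le\eps\max\{\varphi-\check\varphi,z_0\}$ on $D$.

It follows that $\omega=\psi-(1-\eps)\varphi-\eps\check\varphi\ge-z_0$. On each cell of $\psi$, the function $\omega$ is concave, so its minimum is attained at a vertex. All pieces are short. Therefore such a vertex, and the value of $\omega$ there, are rational with denominators at most $2^{C_3b}$, where $C_3$ does not depend on $C_2$. For $C_2>C_3$ we conclude that $\omega\ge0$. This is \eqref{eq:sand}, and Theorem~\ref{thm:comp} applies.

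The algorithm tests $\omega\ge0$ at the vertices of $\psi$, and repeats Step 3 if the test fails.
\end{proof}

\subsection{Fractures that cross a trapezoid}

Fix an integer $d\ge2$, which will be the depth of our recursions. Each level costs a factor $b^{O(1)}$, so the depth must be bounded.

We use Matou\v{s}ek's partition theorem \cite{Ma} in the following form. For $r\ge2$, any $t$ points in the plane can be split, in $O(t^{4/3})$ operations, into $O(r)$ groups of at most $\max\{1,t/r\}$ points, so that for every line only $O(\sqrt r)$ groups have points strictly on both sides of it. Repeated points are handled by an infinitesimal perturbation.

Choose an upward direction parallel to no fracture, and take each $\ell_i$ positive above its line. For a set $G$ of chords of $D$, put $\varphi_G=\sum_{i\in G}(\ell_i)_+$.

\begin{lemma}\label{lem:chords}
Let $G_0$ be a set of at most $s$ chords of $D$, and let $\inn D$ contain at most $s$ tips. In $s^{4/3+2/d}\,b^{O(d)}$ expected operations one can compute a potential $\psi$, with at most that many cells, such that $N_\psi$ is a $(1-\eps)^d$-reduction of $N_{\varphi_{G_0}}$. Its pieces are sums of distinct $\ell_i$ with $i\in G_0$. If the chords have at most $\sigma$ directions, the bound can be replaced by $\sigma^2s\,b^{O(1)}$.
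\end{lemma}

\begin{proof}
Call a tip in $\inn D$ \emph{relevant} for $G\subset G_0$ if it is strictly above one line of $G$ and strictly below another. Under point--line duality, the lines become points and the tip becomes a line. The tip is relevant exactly when its dual line has points of $G$ strictly on both sides.

Apply the partition theorem recursively to the dual points, to depth $d$, with $r=\lceil s^{2/(3d)}\rceil$. The groups at depth $d$ have at most $s^{1/3}$ lines. At depth $j\le d$, the number of pairs of a group and a tip relevant for it is at most
\[
s\,(C\sqrt r)^j\le2^{O(d)}s^{4/3}.
\]
To list these pairs, test each tip relevant for a parent against the convex hulls of its children.

Working from the leaves up, we construct for each group $G$ a potential $\psi_G\le\varphi_G$ with the same boundary pieces as $\varphi_G$. At a leaf, take $\psi_G=\varphi_G$ and compute the whole arrangement. The total size and cost for the leaves is $\sum_GO(|G|^2)=O(s^{4/3})$, up to logarithms.

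At any other group $G$, apply Lemma~\ref{lem:merge} to the sum $\varphi$ of the potentials of its $q=O(r)$ children, with $P$ the set of tips relevant for $G$. We check the hypothesis on $P$. Tips on $\partial D$ lie in boundary cells. Let $a\in\inn D$ be a tip that is not relevant, say weakly above all lines of $G$. Then $\varphi_G$ equals $T=\sum_{i\in G}\ell_i$ at $a$, and also near the point where the upward ray from $a$ leaves $D$. So $T$ is a boundary piece of $\varphi_G$, and hence of $\varphi$. From $T\le\varphi\le\varphi_G$ we get $\varphi(a)=T(a)$, so $a$ lies in a boundary cell of $\varphi$. If $a$ is weakly below all lines of $G$, argue with $T=0$.

Each $\psi_G$ has at most $2|G|$ boundary pieces. Hence the total size $R_j$ at depth $j$ satisfies
\[
R_j\le b^{O(1)}\big(R_{j+1}+2^{O(d)}\,r\,s^{4/3}\big).
\]
Thus $R_j\le b^{O(d)}r\,s^{4/3}$ for all $j$, and the work is larger by a factor $O(r)$. Each depth contributes a $(1-\eps)$-reduction.

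Suppose now that there are at most $\sigma$ directions. The potential of $t$ parallel chords has at most $t+1$ cells and is found by sorting. Apply Lemma~\ref{lem:merge} once to these $q\le\sigma$ potentials, with $P$ the set of all tips in $\inn D$.
\end{proof}

\subsection{The whole network}

A fracture has a potential only on polygons of which it is a chord. We therefore subdivide $\Omega$, and absorb each part of a fracture as soon as it becomes a chord. The subdivision follows the pipes already constructed, so that it does not cut them too often.

\begin{lemma}\label{lem:net}
In $m^{4/3+O(1/d)}\,b^{O(d)}$ expected operations one can compute a $(1-\eps)^{(d+1)^2}$-reduction $N$ of $N_0$, with at most that many pipes, in which no two pipes cross. The endpoints of the pipes have $O(b)$-bit rational coordinates, and the weights lie between $2^{-O(b)}$ and $2^{O(b)}$. With at most $\sigma$ fracture directions, the bound can be replaced by $\sigma^2m^{1+O(1/d)}b^{O(d)}$.
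\end{lemma}

\begin{proof}
Put $r=\lceil(4m)^{1/d}\rceil$. A node of the recursion consists of a trapezoid $D$, a potential $\phi$ on $D$, and a list $\mathcal F$ of fractures that meet $\inn D$. Inside $\inn D$, the current network consists of $N_\phi$ and the fractures in $\mathcal F$. The pieces of $\phi$ are short and involve no $\ell_i$ from $\mathcal F$. Let $m_D$ be the number of fracture endpoints in $\inn D$, counted with multiplicity.

At the root, $D=\overline\Omega$, $\phi=\psi_0$, and $\mathcal F$ contains all fractures that meet $\Omega$. The pipes of $N_0$ on $\partial\Omega$ are output unchanged. Each node is processed as follows.

(a) Remove the chords of $D$ from $\mathcal F$, and apply Lemma~\ref{lem:chords} to them. Merge the result with $\phi$ by Lemma~\ref{lem:merge}, with $q=2$ and $P$ the set of all tips in $\inn D$. Call the new potential $\phi'$. Every fracture left in $\mathcal F$ has an endpoint in $\inn D$.

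(b) If $m_D=0$, output $N_{\phi'}$ and stop.

(c) Otherwise, take a random sample of $r$ edges of $\phi'$, or all edges if there are fewer. Form their vertical decomposition in $D$. The edges do not cross, so it has $O(r)$ trapezoids. With probability at least $1/2$, the interior of each trapezoid meets $O((|\phi'|/r)\log r)$ edges of $\phi'$ \cite{CS}. Resample until this holds. With at most $r$ further vertical cuts through tips, ensure that each trapezoid has at most $m_D/r$ endpoints in its interior. These $O(r)$ trapezoids are the children. Each receives the restriction of $\phi'$ and the fractures of $\mathcal F$ that meet its interior. The parts of pipes that run along sides of the children are cut at the corners of the children and output, once each.

At depth $j$ there are at most $(Cr)^j$ nodes, and they satisfy
\[
m_D\le2m\,r^{-j},\qquad|\mathcal F|\le2m\,r^{1-j}.
\]
So the recursion stops by depth $d$. Each of the at most $d+1$ depths contributes a $(1-\eps)^{d+1}$-reduction.

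At depth $j$ we use Lemma~\ref{lem:chords} with $s=\lceil2mr^{1-j}\rceil$. Summed over the nodes of that depth, its work and output size are at most
\[
M=m^{4/3+O(1/d)}\,b^{O(d)},
\]
or $M=\sigma^2m^{1+O(1/d)}b^{O(d)}$ for $\sigma$ directions. Let $R_j$ be the total size of the potentials $\phi$ at depth $j$. The potentials $\phi'$ have total size $b^{O(1)}(R_j+M)$. Step (c) multiplies this by $O(\log r)$ and adds at most one cell per child. Therefore
\[
R_0=m\,b^{O(1)},\qquad R_{j+1}\le b^{O(1)}(R_j+M),
\]
and $R_j\le b^{O(d)}M$ for all $j\le d$. Step (c) spends $O(r)$ operations on each edge or fracture, and outputs $O(r)$ parts of it. This factor does not enter the recurrence, so the stated bounds follow.

An output pipe is either an edge of the potential of a leaf or part of a side of a trapezoid. Any two trapezoids are nested or have disjoint interiors, so no two pipes cross. Overlapping collinear pipes are combined by adding their weights.

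Finally, each non-vertical side of a trapezoid lies on $\partial\Omega$ or on a line where two short functions agree. Each vertical side lies on a line through a tip or through the intersection of two lines of these kinds. This gives the $O(b)$-bit bounds at every depth, including those needed for Lemma~\ref{lem:merge}. The weights are sums of norms of nonzero differences of gradients of short functions, which gives their bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $d$ so that the terms $O(1/d)$ are at most $\eta$, and let $N$ be the network of Lemma~\ref{lem:net}. It is balanced, because it differs from $N_0$ by a form $H_\delta$. Triangulate $\overline\Omega$ so that all pipes are unions of edges. Use as vertices only the endpoints of pipes, the tips, the corners of $\Omega$, and their periodic copies. This gives $\Th$, and $N$ restricts to a two-point scheme on it. Below, $C_d$ denotes constants that depend only on $d$.

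\emph{Upper bound for $Q_h$.} Let $v_0\in\PL$ be admissible. The fractures and the creases of $v_0$ form a periodic plane graph, and we include the tips among its vertices. On each edge, mark the points at a small common distance from its two ends, and cut the middle part into very short segments. The closed diametral disc of each resulting segment then contains no other marked point or vertex. So all the segments are edges of a periodic Delaunay triangulation of these points.

On this triangulation, $E$ is a two-point scheme. Indeed, the cotangent weights of a Delaunay triangulation are nonnegative, and the fractures add nonnegative weights. Every vertex has an edge of positive weight, since $K>0$. By Lemma~\ref{lem:disc}, the admissible minimizer $v_1$ on this triangulation is a saddle function. Nodal interpolation on $\Th$ preserves admissibility and does not increase $N$. Hence, by Lemmas~\ref{lem:net} and~\ref{lem:rock},
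\[
Q_h\le N(v_1)\le N_0(v_1)\le E(v_1)\le E(v_0).
\]
Taking the infimum over $v_0$ gives $Q_h\le Q$.

\emph{Lower bound for $Q_h$.} Let $v_h$ be an admissible minimizer of the scheme on $\Th$. Every vertex other than the tips and the corner of $\Omega$ lies on a pipe, so Lemma~\ref{lem:disc} applies to it.

Suppose that the corner $y$ is not a tip and lies on no pipe. Then its value does not affect $N$. Choose positive weights on its neighbours that satisfy the first equation of \eqref{eq:bal}, and define $v_h(y)$ by the second. This is possible because some neighbour is not a periodic copy of $y$.

Thus $v_h$ is a saddle function, and
\begin{equation}\label{eq:chain}
Q\le E(\Pi v_h)\le(1+C\eps)\,N_0(v_h)\le(1+C_d\eps)\,N(v_h)=(1+C_d\eps)\,Q_h .
\end{equation}
Together with the upper bound and \eqref{eq:pyth}, this also gives $E(\Pi v_h-p)\le C_d\eps\,Q$.

\emph{Solving the scheme.} Subtract a constant so that one entry of $g$ is zero, and put $\mu=|\xi|+\max_a|g_a|$. We have $E(p)\ge K|\xi|^2$, and therefore $E(p_\#)\le2^{O(L)}E(p)$. The Poincar\'e and trace inequalities bound the squared differences between the values of $p_\#$ at the tips by $2^{O(L)}E(p_\#)$. Hence $Q\ge2^{-O(L)}\mu^2$.

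Let $v^0$ be the admissible function on $\Th$ whose periodic part vanishes at all vertices other than the wells. Then $N(v^0)\le2^{O(b)}\mu^2\le2^{O(b)}Q$. In each connected component of the pipe graph that has no well, fix the periodic part to zero at one vertex. The exceptional corner, if present, is determined afterwards as above. The correction $v_h-v^0$ then solves a symmetric positive definite, diagonally dominant system, and $N(v_h-v^0)\le N(v^0)$.

By the bounds in Lemma~\ref{lem:net}, the eigenvalues of this system lie between $2^{-O(b)}$ and $2^{O(b)}$, and all triangles have heights at least $2^{-O(b)}$. So any error $w$ in the solution satisfies
\[
E(\Pi w)\le CE(w)\le2^{O(b)}N(w).
\]
The solver of \cite{KMP} achieves a relative error $\vartheta$ in the energy norm of such a system, with expected work equal to its size times $\log(1/\vartheta)$ times a polylogarithmic factor. We take $\vartheta=2^{-C'b}$ with $C'$ large. The residual certifies the accuracy, so a failed run can be repeated.

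The computed function $v_h+w$ then has $N(w)+E(\Pi w)\le\eps Q$. Consequently $\tilde p=\Pi(v_h+w)$ satisfies $E(\tilde p-p)\le C_d\eps Q$. Also $N(v_h+w)=Q_h+N(w)$ equals $Q$ up to a factor $1\pm C_d\eps$.

Replacing $\eps$ by a power of two of order $\eps/C_d$ proves (i) and (ii). The second bound in Lemma~\ref{lem:net} gives (iii). \qed

\section{Examples}\label{sec:ex}

In this section, we apply the theorem to regular and blocking networks, and show that its exponent is tied to a classical problem in computational geometry.

\subsection{Example: regular networks}

The two-dimensional Geiger network tested in \cite{BH} has two fracture directions. Consider any conductive network of this type, with $m$ fractures of arbitrary lengths, positions and transmissivities satisfying (A1) and (A2). A conforming mesh may need $m^2/4$ elements, while Theorem~\ref{thm:main}(iii) gives the cost $m^{1+\eta}(L/\eps)^{C(\eta)}$. For a bounded number of directions the exponent is thus optimal up to $\eta$, since the input must be read.

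\begin{remark}
The second example of \cite{BH} prescribes constant pressures on two opposite sides and no flow through the other two. For our model, this problem reduces to the periodic one, for any fracture directions. Reflect the square in its sides to obtain a periodic cell with $4m$ fractures, and take $\xi$ along the first axis. By uniqueness, $p_\#$ is, up to a constant, odd in $x_1$ and even in $x_2$. So $p$ restricts to the desired solution, which has one quarter of the energy. Symmetrizing $\tilde p$ in the same way enforces the prescribed pressures and does not increase the error.
\end{remark}

\subsection{Example: blocking networks}

Let the fractures instead be barriers, with no tangential flow and with normal resistances $\beta_i>0$. In the model of \cite{BH}, $\beta_i$ is the sum of $\gamma K_{\bm\nu}^{-1}$ over the two sides of $F_i$. The flux $\bm u$ minimizes
\[
a(\bm u)=K^{-1}\int_\Omega|\bm u|^2+\sum_i\beta_i\int_{F_i}(\bm u\cdot\bm\nu)^2
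\]
over periodic divergence-free fields with a prescribed mean. As the function space we take the closure of the piecewise constant such fields.

\begin{corollary}
Assume (A1), and (A2) with $K^{-1}$ and $\beta_i$ in place of $K$ and $k_i$. Within the bounds of Theorem~\ref{thm:main} one can compute an exactly divergence-free flux $\tilde{\bm u}$, with the prescribed mean, such that $a(\tilde{\bm u}-\bm u)\le\eps\,a(\bm u)$.
\end{corollary}

\begin{proof}
The fields in question are $J\nabla v$ with $v\in V$, and $|J\nabla v\cdot\bm\nu|=|\partial_\tau v|$. So $a(J\nabla v)=E(v)$ for the coefficients $K^{-1}$ and $\beta_i$. Apply Theorem~\ref{thm:main}(ii) with a single well.
\end{proof}

\subsection{Example: incidence networks}

Hopcroft's problem asks whether any of $m$ given points lies on any of $m$ given lines. The best known bound is $O(m^{4/3})$, and this is conjectured to be optimal \cite{CZ}. A matching lower bound is known for partitioning algorithms \cite{Er}.

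\begin{proposition}\label{prop:hard}
Let $\alpha\ge1$. Suppose that $Q(0,g)$ can be computed within a factor $2$ in $m^\alpha L^{O(1)}$ operations, for all networks satisfying (A1) and (A2) and all $g\in\{0,1\}^W$. Then Hopcroft's problem with $L$-bit integer coordinates can be solved in $m^\alpha L^{O(1)}$ operations.
\end{proposition}

\begin{proof}
Each line is given by two integer points, and we may assume $L\ge2+\log_2m$. Replace it by a segment with $O(L)$-bit integer endpoints that extends beyond a box containing all the points. Scale by a power of two and translate, so that everything lies in $\Omega$. A point is then either on a segment or at distance at least $\delta_0=2^{-O(L)}$ from it, periodic copies included.

Attach to each point a fracture of dyadic length about $\delta_0/10$ with a tip at that point. Take $K=1$, and give all $2m$ fractures the same conductance $c$. Prescribe $g=1$ at the points and $g=0$ at the tips of the long segments.

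If there is no incidence, some admissible function with Lipschitz constant $O(1/\delta_0)$ equals $1$ on the short fractures and $0$ on the long ones. Then $Q\le C\delta_0^{-2}$, whatever the value of $c$. If there is an incidence, the pressure drops by $1$ along some long fracture $F_i$, and $Q\ge k_i/|F_i|=c$. For an integer $c>4C\delta_0^{-2}$ with $O(L)$ bits, an approximation within a factor $2$ separates the two cases.
\end{proof}

\section{Conclusions}\label{sec:concl}

For straight conductive fractures in a homogeneous planar rock, and for networks of barriers, the cost of computing the flow to a fixed accuracy is not governed by the number of intersections. The exponent is at most $4/3+\eta$ in general and $1+\eta$ for a bounded number of directions. For the conductive problem with wells, $4/3$ is optimal if it is optimal for Hopcroft's problem on integer inputs. The geometry and the contrast enter only through the bit length of the data.

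The result is asymptotic. The exponent $C(\eta)$ from our proof is large, and we have not implemented the algorithm. The proof also needs linear pressures to solve the equations away from the tips. It therefore does not cover heterogeneous rock, or networks that combine tangential conduction with normal resistance. Some restriction of this kind is natural, since the general model of \cite{BH} has a separate parameter for each of up to $\Theta(m^2)$ blocks and intersections. It remains open whether mixed networks with $O(m)$ parameters admit a subquadratic solver, and whether there is an analogue in three dimensions.

\end{document}
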